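# On the Expressive Power of Round-off: Depth of Fixed-Point Networks That Never Overflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Four-layer quantized networks can represent every fixed-point function, even with the identity activation. The known construction relies on saturation of out-of-range values. We ask what networks can represent if they never overflow. We first show that no activation function is then universal at a fixed depth: the depth must grow logarithmically with the input dimension, and ReLU attains this rate. We then show that round-off alone makes identity networks universal exactly when the scaling factor $s$ is at least two. Their minimum depth depends on the tie-breaking rule and on whether $s$ is a prime power, and we give nearly matching bounds in every case. Lastly, for binary inputs and unbounded range, we describe exactly which functions identity networks compute at each depth.

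## 1 Introduction

In exact arithmetic, universal approximation requires a nonlinear activation function [2]. Machine arithmetic removes this requirement. Park, Park and Hwang [1] study networks over the fixed-point numbers
$$\mathbb Q_{p,s}=\{k/s: k\in\mathbb Z,\ |k|\le 2^p-1\},$$
where every affine map and every activation is rounded to $\mathbb Q_{p,s}$. They prove that, for a large class of activation functions, four layers represent every function $\mathbb Q_{p,s}^d\to\mathbb Q_{p,s}$. The class contains the identity, which they attribute to round-off error. In floating-point arithmetic, the nonlinearity of linear networks was observed in [3], and their universality was proved in [4, 5].

However, rounding to $\mathbb Q_{p,s}$ has two separate effects. It moves a number within range to a nearby grid point (*round-off*), and it clips a number outside the range (*saturation*). The construction in [1] amplifies a signal until it saturates, and its authors note that it may fail in an arithmetic with overflow [1, Section 4.4]. For the identity, it works even when $s=1$, where there is no round-off at all.

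Elsewhere, overflow is treated as a fault. It is prevented by design [6], compensated for in training [7], or excluded by the hypotheses of an error bound [8]. This leads to a question that, to our knowledge, has not been studied:

$$\textit{What can quantized networks represent without overflow? Is round-off alone enough?}$$

We answer it for the rounding rule of [1] (nearest, ties away from zero), and also for ties up, ties to even, and floor.

- For every activation function and every width, overflow-free universal representation needs at least $\log d/\log(s2^{p+1})$ layers (Theorem 1). Thus the constant depth in [1] cannot be achieved without saturation.
- This bound is nearly attained by ReLU. For large $p$ and two spare bits of range, it is also nearly attained by Sigmoid, ELU, SoftPlus, SiLU, Mish and GELU (Theorem 2, Lemma 3). Without spare range, Sigmoid can fail at every depth (Lemma 4).
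- Our main result, Theorem 7, gives the minimum universal depth of overflow-free identity networks, shown in the table below. The last two rows hold up to an absolute additive constant. So do the two rows above them, if the bases $s2^p$ and $s2^{p+1}$ may vary by a factor that tends to one as $p\to\infty$ with $s$ fixed.
- For binary inputs and unbounded range, we characterize the functions computed at each depth (Theorem 8). Under the rounding rule of [1], $j$ hidden layers with scaling factor $s$ span the same functions as one hidden layer with scaling factor $s^j$ (Corollary 9).

| Arithmetic | Minimum depth on $\mathbb Q_{p,s}^d$ |
|---|---|
| $s=1$ | no depth suffices |
| $s$ even, ties away from zero | $\log_{s2^p}d$ |
| $s$ with two or more distinct prime factors, other cases | $\log_s2^p+\log_{s2^{p+1}}d$ |
| $s\ge2$ a power of two, ties to even | $\log_s2^p+\log_{2s-1}d$ |
| $s\ge2$ a prime power, other cases | $\log_s2^p+\log_sd$ |

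### 1.1 Organization

Section 2 defines the model, and Section 3 states the results. Section 4 treats wrap-around arithmetic and compares our results and methods with earlier work. Section 5 contains the proofs, and Section 6 concludes.

## 2 Problem setup and notations

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $I_m=\{-m,\dots,m\}$. The indicator of a statement is $\mathbb 1[\cdot]$, and $\varphi$ is Euler's function. For a prime $\ell$, $v_\ell$ is the $\ell$-adic valuation, with $v_\ell(0)=\infty$. On functions $\mathbb Z\to\mathbb Z$ we use the shift $(E\psi)(u)=\psi(u+1)$ and the difference $\Delta=E-1$.

Every $f:\{0,1\}^d\to\mathbb Z$ has a unique expansion
$$f(\mathbf x)=\sum_{S\subset[d]}\hat f(S)\,\mathbf x^S,\qquad \mathbf x^S=\prod_{i\in S}x_i,$$
and its coefficients are integers. The degree of $f$ is the degree of this polynomial.

### 2.2 Fixed-point arithmetic

Fix integers $p\ge2$ and $1\le s\le 2^p-1$, and put
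$$M=2^p-1,\qquad B=s2^p.$$
From now on we identify $k/s$ with the integer $k$, so that $\mathbb Q_{p,s}$ becomes $I_M$. A neuron with weights $w_i$, inputs $y_i$ and bias $c$ forms the integer *accumulator* $u=sc+\sum_iw_iy_i$. It then rounds $u/s$ to an integer $R(u)$.

We allow four rounding rules: floor, and nearest with ties up, to even, or away from zero. The last three coincide for odd $s$. In all cases $R(sk)=k$ and $\Delta R$ takes values in $\{0,1\}$. Hence
$$|u|\le sM\ \Longrightarrow\ R(u)\in I_M\ \Longrightarrow\ |u|<B.\tag{1}$$

Let $s\ge2$. We call the arithmetic **signed** if $s$ is even and ties go away from zero. In every other case,
$$R(u+q)=R(u)+q/s\quad\text{for all }u,\tag{2}$$
where $q=2s$ if $s$ is even and ties go to even, and $q=s$ otherwise. We then call the arithmetic **prime-power** if $s$ is a power of a prime $\ell$, and **mixed** if it is not.

In the prime-power case $q$ is also a power of $\ell$, and we set
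$$\alpha=\begin{cases}s&\text{if }q=s,\\2s-1&\text{if }q=2s,\end{cases}\qquad\kappa=\varphi(q).$$

### 2.3 Neural networks

For $\sigma:\mathbb R\to\mathbb R$ and $k\in I_M$, let $\tau(k)$ be the element of $I_M$ nearest to $s\sigma(k/s)$, with ties away from zero. This is the rounded activation of [1]. We regard it as a fixed table, whichever rule defines $R$.

An *$L$-layer $\sigma$ network* computes
$$\mathbf y^0=\mathbf x,\qquad \mathbf z^j=R(W_j\mathbf y^{j-1}+s\mathbf b_j),\qquad \mathbf y^j=\tau(\mathbf z^j)$$
and outputs the scalar $\mathbf z^L$. Weights lie in $I_M$, biases lie in $\mathbb Z$, and widths are arbitrary.

In [1], each entry of $\mathbf z^j$ is clipped to $I_M$. We call a network **overflow-free** on a domain $\mathcal D$ if all these entries already lie in $I_M$ for every $\mathbf x\in\mathcal D$. With ties away from zero, these are exactly the networks of [1] in which clipping never changes a value.

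For $1\le m\le M$ and $d\ge2$, let $L_\sigma(m,d)$ be the least $L$ such that every function $I_m^d\to I_M$ is represented by a $\sigma$ network that has at most $L$ layers and is overflow-free on $I_m^d$. We set $L_\sigma(m,d)=\infty$ if there is no such $L$. The domain used in [1] corresponds to $m=M$.

For a given domain and $j\ge1$, let $\mathcal A_j$ be the set of integer linear combinations of the constant $1$ and the functions $\tau\circ f$, where $f$ is an overflow-free $j$-layer network. Thus $\mathcal A_j$ is the span of all possible neurons in the $j$-th hidden layer.

## 3 Universal representation via overflow-free networks

Sections 3.1 and 3.2 treat general activation functions. Sections 3.3 and 3.4 treat the identity. All proofs are in Section 5.

### 3.1 Necessary depth for universal representation

An overflow-free neuron may have arbitrarily many inputs, since their contributions may cancel. Nevertheless, its accumulator takes boundedly many values, and this limits what one layer can do.

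**Theorem 1.** *Let $\sigma$ be arbitrary, and let $f$ be an $L$-layer $\sigma$ network that is overflow-free on $\{0,1\}^d$. If $f(\mathbf x)\ne f(1,\dots,1)$ for all other $\mathbf x\in\{0,1\}^d$, then $L\ge\log_{2B}d$. In particular,*
$$L_\sigma(m,d)\ge\lceil\log_{2B}d\rceil.$$

The bound also applies to approximation, since any network within uniform distance less than $M/2$ of $Mx_1\cdots x_d$ separates $(1,\dots,1)$ from the other points.

### 3.2 Sufficient depth for universal representation

**Condition 1.** There is an integer $z$ with $|z|<2^{p-1}$ such that $\tau$ is constant on $\{-M,\dots,z\}$ and $|\tau(z+1)-\tau(z)|=1$.

**Theorem 2.** *If Condition 1 holds and $m<2^{p-2}$, then $L_\sigma(m,d)\le\lceil\log_{B/2}d\rceil+2$. Moreover, $L_{\mathrm{ReLU}}(m,d)\le\lceil\log_{B/2}d\rceil+3$ for every $m\le M$.*

These bounds match Theorem 1 up to a factor $(p+1)/(p-1)$ and an additive constant. They cover the practical activation functions considered in [1].

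**Lemma 3.** *For each $s$ and all sufficiently large $p$, Condition 1 holds for Sigmoid, ReLU, ELU, SoftPlus, SiLU, Mish and GELU.*

Some restriction on $m$ is needed in the first part of Theorem 2.

**Lemma 4.** *Let $s$ be odd and let rounding be to nearest. For all sufficiently large $p$, we have $L_{\mathrm{Sigmoid}}(M,d)=\infty$.*

### 3.3 Universal representation by round-off alone

Now let $\sigma$ be the identity. If $s=1$, every overflow-free network is affine, so $L_{\mathrm{id}}(m,d)=\infty$. We therefore assume $s\ge2$.

#### 3.3.1 Implementing products via round-off

For bits $y_1,\dots,y_n\in\{0,1\}$ and integers $c,w_1,\dots,w_n$, we have
$$\sum_{S\subset[n]}(-1)^{n-|S|}R\Big(c+\sum_{i\in S}w_iy_i\Big)=y_1\cdots y_n\cdot\Big(\prod_{i=1}^n(E^{w_i}-1)R\Big)(c).\tag{3}$$
Indeed, both sides equal $\big(\prod_i(E^{w_iy_i}-1)R\big)(c)$. Taking all $w_i=1$, we see that one layer with enough range produces $g_ny_1\cdots y_n$, where
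$$g_n=\gcd\{\Delta^nR(c):c\in\mathbb Z\}.$$
The next lemma computes this number. For integers $1\le b\le a$, write
$$e_{a,b}(n)=\max\{0,\lceil(n-a)/b\rceil\}.$$

**Lemma 5.** *Let $n\ge1$. In signed and mixed arithmetic, $g_n=1$. In prime-power arithmetic, $g_n=\ell^{\,e_{\alpha,\kappa}(n)}$.*

#### 3.3.2 An invariant of deep networks

In prime-power arithmetic, this method multiplies at most $\alpha$ bits exactly in one layer. A deep network might do better by forming a multiple of a longer product and dividing it down in later layers. The following invariant rules this out.

Fix a prime $\ell$ and an integer $D\ge1$. We call $u:\{0,1\}^d\to\mathbb Z$ **$D$-tame** if
$$|S|\le D\big(1+v_\ell(\hat u(S))\big)\quad\text{for all }S\subset[d].$$
Integer combinations of $D$-tame functions are $D$-tame. Affine functions are $1$-tame, and $x_1\cdots x_d$ is $D$-tame only if $D\ge d$.

For $1\le b\le a$, we say that $\psi:\mathbb Z\to\mathbb Z$ has **profile** $(a,b)$ if $v_\ell(\Delta^n\psi(c))\ge e_{a,b}(n)$ for all $n\ge0$ and $c\in\mathbb Z$. By Lemma 5, $R$ has profile $(\alpha,\kappa)$ in prime-power arithmetic.

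**Lemma 6.** *If $\psi$ has profile $(a,b)$ and $u$ is $D$-tame, then $f=\psi\circ u$ satisfies*
$$|T|\le D\big(a+b\,v_\ell(\hat f(T))\big)\quad\text{for all }T\subset[d].$$
*In particular, $f$ is $aD$-tame.*

#### 3.3.3 Our necessary and sufficient depth

**Theorem 7.** *Let $2\le s\le M$, $1\le m\le M$ and $d\ge2$. Then*
$$\lambda+\lceil\log_{\beta_+}d\rceil\ \le\ L_{\mathrm{id}}(m,d)\ \le\ \lambda+\lceil\log_{\beta_-}d\rceil+4,$$
*with the following parameters.*

| Arithmetic | $\lambda$ | $\beta_-$ | $\beta_+$ |
|---|---|---|---|
| signed | $0$ | $B-s-1$ | $\min\{2B,\ell_0\}$ |
| mixed | $\lfloor\log_sm\rfloor$ | $2B-4s$ | $2B$ |
| prime-power | $\lfloor\log_sm\rfloor$ | $\alpha$ | $\alpha$ |

*Here $\ell_0$ is the least prime with $\ell_0\ge B$ and $\ell_0\equiv-1\pmod s$. In signed arithmetic, the constant $4$ can be replaced by $3$.*

In every row, $\beta_+/\beta_-\to1$ as $p\to\infty$ with $s$ fixed. For the first row this follows from the prime number theorem for arithmetic progressions.

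The three types differ most when the range is ample, that is, when $p$ is large compared with $m$ and $d$. The minimum depth is then bounded in signed arithmetic. In mixed arithmetic it grows with $m$ but not with $d$. In prime-power arithmetic it grows with both, however large $p$ is.

The tie-breaking rule alone can have a large effect. Take 16-bit numbers ($p=15$), $s=4$, $m=M$ and $d=10^4$. Four layers suffice if ties go away from zero. At least $12$ are needed if ties go to even, and at least $14$ if they go up.

### 3.4 Exact representation with binary inputs

In this subsection the domain is $\{0,1\}^d$, the activation is the identity, and $p=\infty$. Weights and neuron values are thus arbitrary integers. Equivalently, we allow every network that is overflow-free for some $p$.

**Theorem 8.** *Let $s\ge2$ and $j\ge1$. The functions represented by $(j+1)$-layer networks are exactly the functions $R\circ f$ with $f\in\mathcal A_j$. In signed and mixed arithmetic, $\mathcal A_j$ consists of all functions $\{0,1\}^d\to\mathbb Z$. In prime-power arithmetic, such a function $f$ belongs to $\mathcal A_j$ if and only if*
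$$|S|\le\alpha^{j-1}\big(\alpha+\kappa\,v_\ell(\hat f(S))\big)\quad\text{for all }S\subset[d].\tag{4}$$

In the prime-power case, therefore, $x_1\cdots x_d\in\mathcal A_j$ exactly when $d\le\alpha^j$.

In exact arithmetic, a stack of linear layers collapses to a single layer. Theorem 8 gives a fixed-point counterpart of this fact.

**Corollary 9.** *Suppose that the rounding rule is floor, ties up, or ties away from zero. Then $\mathcal A_j$ for the scaling factor $s$ equals $\mathcal A_1$ for the scaling factor $s^j$, as sets of integer-valued functions on $\{0,1\}^d$.*

## 4 Discussions

### 4.1 On wrap-around arithmetic

Two's-complement hardware often reduces an overflowing value modulo $2^{p+1}$ to the range $\{-2^p,\dots,2^p-1\}$. With binary scaling, this cannot replace saturation.

**Corollary 10.** *Let $s\ge2$ be a power of two, and let the rounding rule be floor, ties up, or ties to even. Allow overflow, with every entry of every $\mathbf z^j$ wrapped around, and let $\tau$ be any integer table. If an $L$-layer network satisfies $f(\mathbf x)\ne f(1,\dots,1)$ for all other $\mathbf x\in\{0,1\}^d$, then $L\ge\log_{2B}d$.*

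### 4.2 Number of parameters

Our lower bounds hold for any number of parameters. Our upper bounds concern depth only. As in [1], they use one indicator function for each input point and duplicate neurons freely. Equation (3) also uses exponentially many neurons in $n$. We make no claim that these sizes are optimal.

### 4.3 Comparison with earlier results

The closest depth lower bounds that we know for neural networks are those of Haase, Hertrich and Loho [9] and of Averkov, Hojny and Merkert [10]. They show that ReLU networks with integer or $N$-ary weights need logarithmic depth to compute the maximum on $\mathbb R^d$. These results assume exact arithmetic and real inputs. They do not apply to a finite grid, on which such networks interpolate at constant depth. The prime used in [10] must not divide $N$, whereas our prime-power bound comes from the prime that divides $s$.

Floating-point identity networks are universal with four layers over a wide domain [5]. Theorem 7 shows that fixed-point round-off behaves differently. Lemma 4 uses the first-layer distinguishability obstruction of [4, 5].

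Several of our tools have precedents. Tracking degree through a circuit is the classical polynomial method [11, 13]. The contrast between prime-power and other moduli in computing AND is well known for modular circuits [12], and it guided our classification. The one-variable congruence behind Lemma 5 is due to Weisman [14], and we quote its sharpness from Sun and Wan [15]. Weighing degree against $\ell$-adic valuation appears in Wilson's lemma [16] and in the theory of nonclassical polynomials [17].

Unlike a modular gate, a rounding neuron passes all its high digits to the next layer, where they can become low digits. Lemma 6 controls all digits at once, and Theorem 8 shows that it loses nothing at any depth.

## 5 Proofs

### 5.1 Proof of Theorem 1

By (1), each accumulator $u$ takes fewer than $2B$ values on $\{0,1\}^d$. By interpolation, every function of $u$ is a real polynomial in $u$ of degree less than $2B$. Its degree on the cube is therefore at most $2B\deg u$.

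Linear combinations do not increase degree. By induction, every function of an accumulator in layer $j$ has degree at most $(2B)^j$. By hypothesis, $x_1\cdots x_d$ is a function of the last accumulator. Hence $d\le(2B)^L$. ∎

### 5.2 Proof of Theorem 2

We begin with three observations, which we also use later. They hold whenever two values of $\tau$ differ by one.

**(a) Wiring.** *If $u\in\mathcal A_j$ and $R\circ u$ takes values in $I_M$, then $R\circ u$ is an overflow-free $(j+1)$-layer network.*

The constant $1$ is a difference of two constant neurons, so $u$ is an integer combination of functions $\tau\circ f$. Place these networks $f$ side by side. Realize a coefficient $c$ by $|c|$ copies with outgoing weight $\pm1$.

**(b) Elimination.** *Suppose that for each $t\in I_m$, the set $\mathcal A_j$ contains a function of $x_i$ that vanishes for $x_i<t$ and equals $\pm1$ at $x_i=t$. Then $\mathcal A_j$ contains every $\mathbb 1[x_i=t]$.*

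The matrix of values of these functions is triangular with diagonal entries $\pm1$, so it is invertible over $\mathbb Z$.

**(c) Product trees.** We say that *fan-in $n$ is available* if, for every $j\ge1$, each product of $n$ functions in $\mathcal A_j$ with values in $\{0,1\}$ lies in $\mathcal A_{j+1}$. Factors may be repeated. *If fan-in $n\ge2$ is available and $\mathcal A_j$ contains every $\mathbb 1[x_i=t]$, then*
$$L_\sigma(m,d)\le j+\lceil\log_nd\rceil+1.$$

A tree of products puts the indicator of every point of $I_m^d$ in $\mathcal A_{j+\lceil\log_nd\rceil}$. This set then contains $sf$ for every target $f$, and (a) applies because $R(sf)=f$.

Now assume Condition 1, and let $n=B/2$. Let $c$ be the least integer with $R(c)=z+1$, so that $sz<c\le s(z+1)$. For bits $y_1,\dots,y_n$, the accumulator $u=c-n+\sum_iy_i$ satisfies
$$-sM\le s(z-2^{p-1})<u\le s(z+1)\le sM.$$
Hence it does not overflow, and $\tau(R(u))-\tau(z)=\pm y_1\cdots y_n$. Thus fan-in $B/2$ is available.

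If $m<2^{p-2}$, then $|x_i-t+z+1|\le2m+2^{p-1}\le M$ for $x_i,t\in I_m$. A first-layer neuron with weight $s$ and bias $z+1-t$ therefore gives
$$\tau(x_i-t+z+1)-\tau(z)\in\mathcal A_1.$$
The first claim follows from (b) and (c).

ReLU satisfies Condition 1 with $z=0$. For any $m\le M$, we have $\tau(\pm x_i)\in\mathcal A_1$, and hence $\tau(\tau(\pm x_i)-t+1)\in\mathcal A_2$ for $1\le t\le m$. Triangular elimination, for each sign separately, gives $\mathbb 1[\pm x_i=t]\in\mathcal A_2$. Subtracting all of these from $1$ gives $\mathbb 1[x_i=0]$. The second claim follows from (c). ∎

### 5.3 Proof of Lemma 3

ReLU was treated above. For the other functions, let $\tau_\infty(k)$ be the integer nearest to $s\sigma(k/s)$, with ties away from zero. Each $\sigma$ has an integer limit at $-\infty$, and $\tau_\infty$ is not constant. So there is a largest integer $z$ such that $\tau_\infty$ is constant on $(-\infty,z]$. For large $p$, we have $|z|<2^{p-1}$ and $\tau=\tau_\infty$ on $\{-M,\dots,z+1\}$.

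It remains to show that the step at $z$ has size one. This holds if $|\sigma'|<1$ on $(z/s,(z+1)/s)$, because reals at distance less than one round to integers at distance at most one.

For Sigmoid and SoftPlus, $|\sigma'|<1$ everywhere. For ELU, $\tau_\infty(0)=0\ne-s$ gives $z<0$, and $|\sigma'|<1$ on the negative axis.

SiLU, Mish and GELU have the form $xG(x)$, where $0<G<1$, $0<G'(x)\le e^x$, and $G(x)>1/2$ for $x>0$. Thus $\tau_\infty(0)=0$ and $\tau_\infty(1)=1$, which shows that $z\le0$ and settles the case $z=0$. If $z<0$, use that $\sigma'=G+xG'\in(-1,1)$ on the negative axis. ∎

### 5.4 Proof of Lemma 4

Set all inputs but one to zero, and call the remaining input $x$. There are no ties, so a first-layer neuron has pre-activation $R(wx)+c$. Absence of overflow at $x=\pm M$ gives
$$|c|+|w|M/s<M+\tfrac12.$$
Let $t$ be the multiple of $s$ in $[M-s,M-1]$.

If $|w|<s/2$, then $R(wt)=R(w(t+1))$. Otherwise $|w|\ge(s+1)/2$, and for $x\in\{t,t+1\}$,
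$$\frac{|w|x}{s}-|c|>\frac{|w|(2M-s)}{s}-M-\frac12\ge\frac Ms-\frac s2-1.$$
For large $p$, both pre-activations then lie in the same tail on which the rounded Sigmoid is constant.

So no first-layer neuron distinguishes $t$ from $t+1$, and no network represents the function $x$. ∎

### 5.5 Proof of Lemma 5

We use the following result ([14] and [15, Theorem 1.4(ii)]). If $Q>1$ is a power of a prime $\ell$ and $n\ge Q/\ell$, then
$$\min_{r\in\mathbb Z}\ v_\ell\Bigg(\sum_{k\equiv r\ (\mathrm{mod}\ Q)}(-1)^k\binom nk\Bigg)=\Big\lfloor\frac{n-Q/\ell}{\varphi(Q)}\Big\rfloor.$$
For $0\le n<Q/\ell$ the minimum is $0$, as $r=0$ shows. Since $Q/\ell+\varphi(Q)=Q$, the indicator $\chi$ of a residue class modulo $Q$ satisfies
$$\min_cv_\ell(\Delta^n\chi(c))=e_{Q-1,\varphi(Q)}(n)\qquad(n\ge0).\tag{5}$$
By linearity, a function $\psi:\mathbb Z\to\mathbb Z$ has profile $(Q-1,\varphi(Q))$ if it has period $Q$. It has profile $(Q,\varphi(Q))$ if $\Delta\psi$ has period $Q$.

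**Signed case.** The only tie that changes sign when $s$ is added is $u=-s/2$. Therefore
$$R(u+s)-R(u)-1=\mathbb 1[u=-s/2].\tag{6}$$
Applying $\Delta^n$ at $u=-s/2$ gives $\Delta^nR(s/2)-\Delta^nR(-s/2)=(-1)^n$. Hence $g_n=1$.

**Prime divisors of $g_n$ in the other cases.** By (2), $\Delta R$ has period $q$. For a primitive $q$-th root of unity $\zeta$,
$$\sum_{c\bmod q}\Delta^nR(c)\zeta^{-c}=(\zeta-1)^{n-1}\sum_{c\bmod q}\Delta R(c)\zeta^{-c}.$$
If $q=s$, then $\Delta R$ is the indicator of one residue class, and the last sum is a power of $\zeta$. If $q=2s$, then $\Delta R$ is the indicator of the classes $s/2$ and $3s/2-1$. Since $\zeta^s=-1$, the last sum is then $\zeta^{-s/2}(1-\zeta)$.

In both cases $g_n$ divides $(1-\zeta)^n$ in $\mathbb Z[\zeta]$. The norm of $1-\zeta$ is $\ell$ if $q$ is a power of a prime $\ell$, and $1$ otherwise. So $g_n=1$ in mixed arithmetic, and $g_n$ is a power of $\ell$ in prime-power arithmetic.

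**The exponent in the prime-power case.** If $q=s$, applying (5) to $\Delta R$ gives
$$v_\ell(g_n)=e_{s-1,\kappa}(n-1)=e_{s,\kappa}(n).$$

If $q=2s$, then $\ell=2$ and $\kappa=s$. Write $R=F-\chi$, where $F$ rounds ties up and $\chi$ is the indicator of the class $s/2$ modulo $2s$. For $n>s$, the previous case and (5) give
$$\min_cv_2(\Delta^nF(c))=\Big\lceil\frac{2(n-s)}s\Big\rceil>\Big\lfloor\frac{n-s}s\Big\rfloor=\min_cv_2(\Delta^n\chi(c)).$$
Hence $v_2(g_n)=\lfloor(n-s)/s\rfloor=e_{2s-1,s}(n)$. For $n\le s$, the number $g_n$ divides $g_{s+1}=1$. ∎

### 5.6 Proof of Lemma 6

Let $\mathfrak m$ be the ideal of $\mathbb Z[E,E^{-1}]$ generated by $\ell$ and $\Delta$. We need two facts.

First, $E^c-1\in\mathfrak m^{1+v_\ell(c)}$ for every integer $c\ne0$. Indeed, $\Delta$ divides $E^c-1$, and
$$E^{\ell c}-1=(E^c-1)(1+E^c+\dots+E^{(\ell-1)c}).$$
The second factor is congruent to $\ell$ modulo $\Delta$, so it lies in $\mathfrak m$. The fact follows by induction on $v_\ell(c)$.

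Second, if $P\in\mathfrak m^n$, then all values of $P\psi$ have valuation at least $e_{a,b}(n)$. It suffices to check the generators $\ell^i\Delta^{n-i}$ of $\mathfrak m^n$. For these, the valuation is at least $i+e_{a,b}(n-i)\ge e_{a,b}(n)$.

Let $\mathcal S$ be the family of nonempty sets $S$ with $\hat u(S)\ne0$. Since $\mathbf x^S\in\{0,1\}$,
$$\psi(u(\mathbf x))=\Big(\prod_{S\in\mathcal S}\big(1+\mathbf x^S(E^{\hat u(S)}-1)\big)\,\psi\Big)(\hat u(\emptyset)).$$
Expanding the product gives
$$\hat f(T)=\sum_{\mathcal F\subset\mathcal S:\ \bigcup\mathcal F=T}\Big(\prod_{S\in\mathcal F}(E^{\hat u(S)}-1)\,\psi\Big)(\hat u(\emptyset)).$$
For each family $\mathcal F$ in this sum, tameness gives
$$\sum_{S\in\mathcal F}\big(1+v_\ell(\hat u(S))\big)\ge\sum_{S\in\mathcal F}\frac{|S|}D\ge\frac{|T|}D.$$
By the first fact, the corresponding operator lies in $\mathfrak m^n$ for $n=\lceil|T|/D\rceil$. By the second, $v_\ell(\hat f(T))\ge(n-a)/b$. Thus
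$$|T|\le Dn\le D\big(a+b\,v_\ell(\hat f(T))\big).$$
The last assertion follows from $b\le a$. ∎

### 5.7 Proof of Theorem 7

We use observations (a)–(c) of Section 5.2. Note that $x_i=R(sx_i)\in\mathcal A_1$.

**Upper bound in signed arithmetic.** Let $h\in\mathcal A_j$ satisfy $|h|<sM$. Then $|h\pm s/2|<sM+s/2$, so these accumulators do not overflow. By (6),
$$\mathbb 1[h=0]=R(h+s/2)-R(h-s/2)-1\in\mathcal A_{j+1}.$$
Taking $h=\sum_{i=1}^ny_i-n$ shows that fan-in $n=sM-1=\beta_-$ is available.

Taking $h=x_i-t$ gives $\mathbb 1[x_i=t]\in\mathcal A_2$, except possibly when $s=2$ and $|t|=m=M$. In that case, $R(x_i+1)-R(x_i)\in\mathcal A_2$ equals $1$ at $-M$ and $0$ at $M$, because $M$ is odd. Together with the interior indicators and the constant $1$, it yields both endpoint indicators. Now (c) gives
$$L_{\mathrm{id}}(m,d)\le\lceil\log_{\beta_-}d\rceil+3.$$

**Upper bound in mixed and prime-power arithmetic.** Let $n=\beta_-$. Then $g_n=1$ by Lemma 5. Also $n\le2sM-2s$, where the prime-power case uses $\alpha<2s$ and $M\ge3$.

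Apply (3) with all $w_i=1$ and $-sM\le c<-sM+2s$. Every argument of $R$ lies in $[-sM,sM]$, so nothing overflows. These values of $c$ cover a period of $\Delta^nR$, so the numbers $\Delta^nR(c)$ have greatest common divisor one. An integer combination of the resulting identities equals $y_1\cdots y_n$. Thus fan-in $\beta_-$ is available.

We next show that $R$ can be iterated without overflow. Let $h\in\mathcal A_j$ satisfy $\max h-\min h\le2M$. Choose $k\in\mathbb Z$ so that $h'=h-2sk$ has its minimum in $[-sM,-sM+2s-1]$. Then
$$\max h'\le-sM+2s-1+2M\le sM,$$
because $2(s-1)(M-1)\ge1$. By (2) and (a), $R\circ h=R\circ h'+2k\in\mathcal A_{j+1}$. The values of $R\circ h$ again differ by at most $2M$.

Let $J=\lambda+2$, so that $s^J>2m$, and let $G$ be the $J$-fold iterate of $R$. The preceding paragraph gives $G(x_i+c)\in\mathcal A_{J+1}$ for every integer $c$.

The function $G$ is nondecreasing and onto $\mathbb Z$, and it has at least $s^J$ zeros. If $q=s$, this holds because every fiber of $R$ has $s$ elements. If $q=2s$, it holds because $G(\pm s^J/2)=R(\pm s/2)=0$.

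Put $c_0=\min G^{-1}(1)$. On $I_m$, the function $G(x_i-t+c_0)$ vanishes for $x_i<t$ and equals $1$ at $x_i=t$. By (b) and (c),
$$L_{\mathrm{id}}(m,d)\le(J+1)+\lceil\log_{\beta_-}d\rceil+1=\lambda+\lceil\log_{\beta_-}d\rceil+4.$$

**Lower bound in mixed and prime-power arithmetic.** Restrict the inputs to
$$x_i=s^\lambda(2y_i-1),\qquad\mathbf y\in\{0,1\}^d.$$
These points lie in $I_m^d$. Consider an overflow-free $L$-layer network that equals $y_1\cdots y_d$ on them.

By (2), $R(u+2sk)=R(u)+2k$. By induction, every neuron in a layer $j\le\lambda$ therefore has the form
$$c+2s^{\lambda-j}\langle\mathbf w,\mathbf y\rangle,\qquad c\in\mathbb Z,\quad\mathbf w\in\mathbb Z^d.$$
Since $y_1\cdots y_d$ is not affine, we have $L>\lambda$. The last $L-\lambda$ layers receive integer affine functions of $\mathbf y$ as inputs.

As in Section 5.1, each of these layers multiplies the degree by at most $2B$. Thus $d\le(2B)^{L-\lambda}$, which is the claim for mixed arithmetic. In prime-power arithmetic, Lemmas 5 and 6 show that the output is $\alpha^{L-\lambda}$-tame. Thus $d\le\alpha^{L-\lambda}$.

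**Lower bound in signed arithmetic.** The base $2B$ comes from Theorem 1. To obtain the base $\ell_0$, we show that within its range the network also follows a rounding rule of period $\ell_0$.

Let $F$ round ties up. Then $R(u)=F(u)$ for $u\ge0$ and $R(u)=F(u-1)$ for $u<0$. Define $\tilde R:\mathbb Z\to\mathbb Z$ by
$$\tilde R(u)=R(u)\quad(0\le u<\ell_0),\qquad \tilde R(u+\ell_0)=\tilde R(u)+\frac{\ell_0+1}s\quad(u\in\mathbb Z).$$
For $-\ell_0\le u<0$,
$$\tilde R(u)=F(u+\ell_0)-\frac{\ell_0+1}s=F(u-1)=R(u).$$
Since $\ell_0\ge B$, (1) shows that replacing $R$ by $\tilde R$ changes no overflow-free computation.

The function $\Delta\tilde R$ has period $\ell_0$. By (5), $\tilde R$ has profile $(\ell_0,\ell_0-1)$ for the prime $\ell_0$. By Lemma 6, an overflow-free $L$-layer network is $\ell_0^L$-tame on $\{0,1\}^d$. Representing $x_1\cdots x_d$ there requires $d\le\ell_0^L$. ∎

### 5.8 Proof of Theorem 8 and Corollary 9

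Every accumulator in layer $j+1$ belongs to $\mathcal A_j$. Together with observation (a), this proves the first assertion.

Next, let $y_1,\dots,y_n$ be input bits if $j=1$, and $\{0,1\}$-valued members of $\mathcal A_{j-1}$ if $j\ge2$. We claim that
$$g_n\,y_1\cdots y_n\in\mathcal A_j.\tag{7}$$
Since $g_n=1$ for $n\le s$ and factors may be repeated, we can assume $n\ge s$.

In (3), take $c\in s\mathbb Z$, let $k$ of the weights be $-1$, and let the others be $1$. Each term on the left is then a $j$-layer network, including when $j=1$, where the constant term must be a multiple of $s$. Since $E^{-1}-1=-E^{-1}\Delta$, the right side is
$$\pm\Delta^nR(c-k)\,y_1\cdots y_n.$$
As $c\in s\mathbb Z$ and $0\le k\le n$ vary, $c-k$ takes every integer value. This proves (7).

In signed and mixed arithmetic, (7) and Lemma 5 put every monomial in $\mathcal A_1$, and then in every $\mathcal A_j$.

In prime-power arithmetic, $g_n=1$ for $n\le\alpha$. By induction, (7) gives $\mathbf x^S\in\mathcal A_j$ whenever $|S|\le\alpha^j$. Now split an arbitrary nonempty $S$ into $n=\lceil|S|/\alpha^{j-1}\rceil$ blocks of size at most $\alpha^{j-1}$. Applying (7) to the products over these blocks gives
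$$\ell^{\,e_{\alpha,\kappa}(n)}\mathbf x^S\in\mathcal A_j.$$
Condition (4) says precisely that $v_\ell(\hat f(S))\ge e_{\alpha,\kappa}(n)$, so it is sufficient.

Conversely, Lemma 6 shows by induction that every accumulator in layer $j$ is $\alpha^{j-1}$-tame. One more application shows that every neuron in layer $j$ satisfies (4). Integer combinations preserve (4), so it is necessary.

For Corollary 9, note that under the stated rules $s$ and $s^j$ give arithmetics of the same type. In the signed and mixed cases, both sets contain all integer-valued functions. In the prime-power case, $\alpha=s$ and $\kappa=\varphi(s)$, so (4) reads
$$|S|\le s^j+\varphi(s^j)\,v_\ell(\hat f(S)).$$
This is also condition (4) for one layer with scaling factor $s^j$. ∎

### 5.9 Proof of Corollary 10

By (2), the wrapped value of $R(u)$ has period $2B$ in $u$, and $2B$ is a power of two. By (5), every integer-valued function of this wrapped value has profile $(2B-1,B)$ for the prime $2$.

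This applies to each hidden neuron, and to the indicator that the output equals $f(1,\dots,1)$. By Lemma 6, that indicator is $(2B-1)^L$-tame. It equals $x_1\cdots x_d$, so $d\le(2B-1)^L$. ∎

## 6 Conclusion

Saturation and round-off play different roles in quantized networks. Without overflow, no activation function is universal at a depth independent of the input dimension. Round-off alone still gives universality for every $s\ge2$, at a depth governed by the tie-breaking rule and the prime factors of $s$. The exact bases in signed and mixed arithmetic, the optimal network sizes, and an analogue of Theorem 8 for non-binary inputs remain open.
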